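# The Limits of Scalable Power Sampling: A Conditional $N^{\alpha/2}$ Lower Bound for Hidden Markov Models, Tight at Even Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Power sampling sharpens a language model $p$ by drawing whole sequences with probability proportional to $p^\alpha$. Ji et al. (2026) reduce this task to estimating token-level scaling factors by rollouts, but their explicit error bounds grow exponentially with the horizon. We ask how cheap the task can become for an arbitrary algorithm that is given the weights of a hidden Markov model with $N$ nonzero transitions. Assuming the randomised Strong Exponential Time Hypothesis (SETH), we prove that for every real $\alpha>2$ and $\delta>0$, no algorithm samples even the first token to total variation error $0.49$ in time $O(N^{\alpha/2-\delta})$. This holds for a binary vocabulary and a horizon logarithmic in $N$. For every even $\alpha$, we give a matching sampler that runs in time $N^{\alpha/2}$, up to factors polynomial in the horizon, the precision, $\log N$ and $\log(1/\varepsilon)$, where $\varepsilon$ is the error. At the common setting $\alpha=4$, power sampling from these models therefore has quadratic complexity under SETH, whereas computing the scaling factors exactly has quartic complexity.

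## 1 Introduction

Distribution sharpening is a leading explanation for the reasoning gains of post-trained language models. Karan and Du (2025) support it by sampling from the power distribution $\pi\propto p^\alpha$ of a base model, using Markov chain Monte Carlo. Ji et al. (2026) obtain a much faster method. They write each conditional of $\pi$ as a low-temperature conditional multiplied by a scaling factor $\zeta$, and estimate $\zeta$ from $M$ rollouts. The bias is $O(1/M)$, or $O(1/M^2)$ after a jackknife correction.

These rates leave open how scalable power sampling can be. The explicit constants in Appendix A.4 of Ji et al. are exponential in the horizon, and the authors point out that better bounds need assumptions on the model. A lower bound against rollouts alone would not settle the question, since an algorithm could inspect the weights or train a predictor for $\zeta$.

We study hidden Markov models (HMMs) with known weights and allow every randomised algorithm. Likelihoods and ordinary sampling are easy in this class, so any further cost is due to sharpening. For integer $\alpha$, the classical method runs $\alpha$ copies of the model together, at cost $N^\alpha$ per token for a model of size $N$. We show that this exponent can be halved for even $\alpha$, and that under SETH it cannot be reduced further. Our contributions are:

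1. **A lower bound against all algorithms.** Under SETH, for every real $\alpha>2$, the exponent of $N$ is at least $\alpha/2$. The bound applies both to sampling one token and to estimating a scaling factor within a factor of $N$.
2. **A construction that turns sharpening into memory.** We build HMMs of size $N$ whose power distributions reliably store almost $(\alpha/2)\log_2N$ bits, although the hidden state holds at most $\log_2N$. This construction is unconditional.
3. **A matching sampler for even $\alpha$.** We keep the decomposition of Ji et al. and replace rollouts by a sketch of the weights. The exponent of $N$ is $\alpha/2$, and the dependence on the horizon and on $\log(1/\varepsilon)$ is polynomial.

For non-even $\alpha>2$ we do not determine the exact exponent. Our upper bound there is $\alpha/2+2$, counting arithmetic operations.

## 2 Power Distributions & Hidden Markov Models

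An HMM with $n$ states and vocabulary $\mathcal V$, where $|\mathcal V|\ge2$, consists of an initial row distribution $\mu$ and nonzero nonnegative $n\times n$ matrices $(A_a)_{a\in\mathcal V}$ whose sum is row-stochastic. The entry $A_a(i,j)$ is the probability of emitting $a$ and moving from $i$ to $j$. For a string $u=u_1\cdots u_t$, put
$$A_u=A_{u_1}\cdots A_{u_t},\qquad p(u)=\mu A_u\mathbf 1 .$$
Conditioning on a prompt only changes $\mu$, so we omit prompts.

The input lists the nonzero entries. The **size** is $N=\sum_a\operatorname{nnz}(A_a)$, so $n,|\mathcal V|\le N$. The **precision** is $B$ if all input probabilities are multiples of $2^{-B}$. Unless stated otherwise, time means expected time on a word RAM. The exponent $\alpha$ is fixed, and hidden constants may depend on it.

For a horizon $T$, the power distribution on $\mathcal V^T$ is
$$\pi(x)=\frac{p(x)^\alpha}{Z},\qquad Z=\sum_{x\in\mathcal V^T}p(x)^\alpha .$$

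**Scaling factors.** For a prefix $u$, define
$$W(u)=\sum_{y\in\mathcal V^{T-|u|}}p(uy)^\alpha .$$
If $p(u)>0$, then $W(u)=p(u)^\alpha\zeta(u)$, where $\zeta(u)=\sum_y p(y\mid u)^\alpha$ is the scaling factor of Ji et al. Their Theorem 3.1 becomes
$$\pi(a\mid u)=\frac{W(ua)}{\sum_{a'}W(ua')}. \tag{1}$$
The normaliser $Z$ is the scaling factor of the empty prefix.

**The hardness assumption.** We use the randomised form of SETH (Impagliazzo and Paturi, 2001): for every $\gamma>0$ there is a $\kappa\ge3$ such that no bounded-error randomised algorithm decides satisfiability of $\kappa$-CNF formulas on $k$ variables in time $O(2^{(1-\gamma)k})$.

## 3 The Cost of Approximating Power Distributions

Our main result limits every method of sampling from (1), whether or not it uses rollouts.

**Theorem 3.1.** *Assume SETH. For every real $\alpha>2$ and $\delta>0$ there is a constant $c$ with the following property. No randomised algorithm running in time $O(N^{\alpha/2-\delta})$ solves either task below for all binary HMMs of size $N$ with $T,B\le c\log N$:*

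*(i) output a token whose law is within total variation distance $0.49$ of the first token of $\pi$;*

*(ii) output a number in $[Z/N,\,NZ]$ with probability at least $2/3$.*

The running time includes any preprocessing or training on the given model. Since the horizon is logarithmic, the theorem also excludes time $N^{\alpha/2-\delta}\,2^{o(T)}\operatorname{poly}(B)$. It follows from an unconditional construction.

### 3.1 Storing an Assignment in a Sharpened Model

**Lemma 3.2.** *Fix a real $\alpha>2$, a rational $\rho\in(2/\alpha,1)$ and an integer $\kappa\ge3$. For all sufficiently large $k$, a $\kappa$-CNF formula on $k$ variables can be converted, in deterministic time $2^{\rho k}\operatorname{poly}(k)$, into a binary HMM with*
$$N=2^{\lceil\rho k\rceil},\qquad T,B=O(k).$$
*The only sequence of positive probability that starts with $0$ is $0^T$. Moreover,*
$$\frac{W(1)}{W(0)}\ge2^{3k}\ \text{ if the formula is satisfiable},\qquad \frac{W(1)}{W(0)}\le2^{-3k}\ \text{ otherwise}.$$

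*Proof sketch.* Split the assignment into many blocks of $b$ bits. The model repeatedly emits a few blocks and checks the clauses on them. Between two emissions of a block, it remembers only one random point on the graph of a polynomial that encodes the block over $\mathbb F_q$. This takes $q^2$ states.

A changed block passes the next check with probability at most $b/q$. After sharpening, all changes together have weight at most $2^b(b/q)^\alpha$. This is small once $q$ slightly exceeds $2^{b/\alpha}$, so $b$ bits of memory cost about $2b/\alpha$ bits of state. Drawing a new point after each check makes the penalties for successive changes multiply. See Appendix A.1 for the proof. ∎

### 3.2 A Matching Sampler for Even Exponents

Let $\alpha=2d$, and define the row vector $\phi(u)=(\mu A_u)^{\otimes d}$. Then $p(x)^\alpha=(\phi(x)\mathbf 1)^2$. Each $W(u)$ is thus a squared Euclidean norm, which can be sketched using only $d$ copies of the model.

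A *CountSketch* with $M$ columns is a random matrix with independent rows. Each row has one nonzero entry, a uniform sign in an independent uniform column. Let $S_{t,a}$ be independent $M\times M$ CountSketches. Let $Y_T\in\mathbb R^{n^d\times M}$ have first column $\mathbf 1$ and all other columns zero, and set
$$Y_{t-1}=\sum_{a\in\mathcal V}A_a^{\otimes d}\,Y_t\,S_{t,a},\qquad \widehat W(u)=\|\phi(u)Y_{|u|}\|_2^2. \tag{2}$$

**Lemma 3.3.** *For every prefix $u$,*
$$\mathbb E\,\widehat W(u)=W(u),\qquad \mathbb E\,\widehat W(u)^2\le(1+2/M)^T\,W(u)^2 .$$

Substituting estimates into (1) introduces the ratio bias studied by Ji et al. Algorithm 1 handles it with a final rejection step.

---

**Algorithm 1: Sketched Power Sampling**

*Input:* an HMM, a horizon $T$, an even $\alpha$ and an error $\varepsilon$.

1. Set $M=256T^3$, and let $J$ be the least odd integer with $J\ge8\ln(4|\mathcal V|^T/\varepsilon)$.
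2. Compute $J$ independent copies of $Y_T,\dots,Y_0$. Write $\widetilde W(u)$ for the median of their estimates $\widehat W(u)$.
3. Repeat at most $\lceil4\ln(2/\varepsilon)\rceil$ times:
   - Generate $x$ autoregressively from $g(a\mid u)\propto\widetilde W(ua)$.
   - Return $x$ with probability $\min\{1,\ p(x)^\alpha/(3\widetilde W(\varnothing)g(x))\}$.
4. If all trials are rejected, or a denominator vanishes, return an arbitrary sequence.

---

**Theorem 3.4.** *Fix an even $\alpha\ge2$. For every HMM and $\varepsilon\in(0,1/2)$, Algorithm 1 runs in time*
$$N^{\alpha/2}\operatorname{poly}\big(T,B,\log N,\log(1/\varepsilon)\big),$$
*and its output is within total variation distance $\varepsilon$ of $\pi$. With probability at least $1-\varepsilon/2$ over step 2, we have $\widetilde W(\varnothing)\in[3Z/4,5Z/4]$ and accepted sequences have law exactly $\pi$.*

The proofs are in Appendices A.3 and A.4. For even $\alpha\ge4$, the exponent in Theorem 3.1 is therefore attained for both tasks.

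### 3.3 Exact Scaling Factors and Other Exponents

Two further statements put these bounds in context. Both follow from standard techniques, and Appendix B proves them for completeness.

For integer $\alpha$, the identity $Z=\mu^{\otimes\alpha}\big(\sum_aA_a^{\otimes\alpha}\big)^T\mathbf 1$, in which $T$ is a matrix power, gives $Z$ in $O(TN^\alpha)$ arithmetic operations. Under SETH, exact computation needs this larger exponent.

**Proposition 3.5.** *Assume SETH. For every integer $\alpha\ge2$ and $\delta>0$, no bounded-error algorithm computes $Z$ exactly in time $N^{\alpha-\delta}\operatorname{poly}(T,B)$ for all HMMs with $|\mathcal V|\le\alpha+1$.*

For general $\alpha$, sensitivity sampling comes within an additive constant of the exponent in Theorem 3.1.

**Proposition 3.6.** *For every real $\alpha\ge2$, one can sample within total variation distance $\varepsilon$ of $\pi$ using $N^{\alpha/2+2}\operatorname{poly}(T,\log N,1/\varepsilon)$ real operations, where powers and uniform random draws have unit cost.*

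## 4 Examples & Consequences

### 4.1 Building Intuition: Remembering vs. Forgetting

Take $\alpha=4$ and a large prime $q$. The tokens are the $q^3$ polynomials of degree at most two over $\mathbb F_q$. The hidden states are the $q^2$ points of the plane. At each step, the model emits a uniform polynomial through its current point, then moves to a uniform point on that polynomial's graph.

Let $\operatorname{agr}(w,w')$ be the fraction of arguments at which two polynomials agree. The tokens form a Markov chain with
$$p(w'\mid w)=\operatorname{agr}(w,w')/q^2 .$$
The base model therefore repeats its last token with probability only $q^{-2}$.

By translation symmetry, $\sum_{w'}\operatorname{agr}(w,w')^4$ does not depend on $w$. Hence $\pi$ is a Markov chain with transitions proportional to $\operatorname{agr}^4$. Repetition has weight $1$, and all other tokens together have weight at most $q^3(2/q)^4$. Thus
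$$\pi(w\mid w)\ge1-16/q .$$
After sharpening, a model with $q^2$ states remembers one of $q^3$ values.

This example has many more transitions than states. Lemma 3.2 avoids that overhead by using many small memories and touching only a few at a time.

### 4.2 Comparison of Exponents

The table gives exponents of the model size $N$.

| Task | Lower bound under SETH | Upper bound |
|---|---|---|
| Sampling, $\alpha=4$ | $2$ | $2$ |
| Sampling, even $\alpha\ge4$ | $\alpha/2$ | $\alpha/2$ |
| Sampling, other real $\alpha>2$ | $\alpha/2$ | $\alpha/2+2$ (real operations) |
| Exact $Z$, integer $\alpha\ge2$ | $\alpha$ | $\alpha$ |

At $\alpha=2$, Theorem 3.4 is nearly linear in $N$. Theorem 3.1 shows that, under SETH, no larger $\alpha$ admits a nearly linear sampler with polynomial dependence on the horizon and precision.

## 5 Related Works

**Power Sampling and Sharpening.** Besides the samplers of Karan and Du (2025) and Ji et al. (2026), there are particle methods (Azizi et al., 2026) and learned future-value potentials (Nguyen et al., 2026). Tomihari and Sato (2026) show that local approximations need information about suffixes. Talwar et al. (2026) report that practical samplers miss their target at realistic budgets. Huang et al. (2025) study the limits of sharpening through samples and likelihood evaluations. Our lower bound applies to algorithms with full access to the weights.

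**Powers of Finite-State Models.** Product constructions are the established way to compute integer power sums of automata and structured circuits (Cortes et al., 2007; Vergari et al., 2021). Finding the most probable string of an HMM, which corresponds to $\alpha\to\infty$, is NP-hard (Lyngsø and Pedersen, 2002). We know of no earlier work that determines the exponent of approximate power sampling at a fixed $\alpha>2$.

**Fingerprinting and Sketching.** Checking a streamed proof with a small probabilistic machine, by fingerprinting its repeated parts, goes back to Lipton (1990) and Condon (1993). Condon's reduction for the max word problem is the closest ancestor of Lemma 3.2. A maximisation problem only requires each false proof to have small weight. At fixed $\alpha$ we must bound the total weight of all false proofs, and a tight exponent allows almost no wasted state. The separately refreshed blocks meet both requirements.

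The quantity $n^{\alpha/2}$ is familiar from subspaces of $\ell_\alpha$, including the space lower bounds of Li et al. (2020). Those bounds do not give running-time lower bounds for an input of size $N$. Our sampler uses CountSketch (Charikar et al., 2002), recursive sketching of tensors (Ahle et al., 2020; Rakhshan and Rabusseau, 2020), and the rejection step of Jerrum et al. (1986). Lemma 3.3 is the usual moment calculation for such sketches. Proposition 3.5 uses the variable splitting of Williams (2005), and Proposition 3.6 uses sensitivity sampling (Langberg and Schulman, 2010).

## 6 Conclusions and Future Work

Under SETH, power sampling from an HMM requires exponent at least $\alpha/2$ in the model size for every $\alpha>2$. For even $\alpha$, sketching the scaling factors attains it. The main open question is whether $\alpha/2$ is also attainable at odd and non-integer exponents. Our lower bound is a worst-case statement, and it does not address the cost per sample after expensive preprocessing.

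## Impact Statement

This work is theoretical. It concerns hidden Markov models and makes no claim about the accuracy or latency of power sampling on particular neural models.

## A Theoretical Results

### A.1 Proof of Lemma 3.2

We build a layered graph with edges labelled by bits, analyse its path counts, and then normalise it into an HMM. The formula has $\operatorname{poly}(k)$ distinct clauses.

**Parameters.** Choose a rational $\lambda$ and an integer $L\ge\kappa$ with
$$\frac1\alpha<\lambda<\frac\rho2,\qquad 2\lambda+\frac{\kappa(1+\lambda)}L<\rho. \tag{3}$$
Put
$$\nu=\kappa\binom L\kappa,\qquad \theta=\frac{\lambda\alpha-1}{2L},$$
and fix an integer $R\ge(2\alpha+6)/\theta$. None of these constants depends on $k$.

Let $b=\lceil k/L\rceil$. After adding unused variables, split the variables into $L$ blocks of $b$ bits. Choose a prime $q$ with $2^{\lceil\lambda b\rceil}\le q<2^{\lceil\lambda b\rceil+1}$. For $w\in\{0,1\}^b$, define
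$$P_w(r)=\sum_{i=1}^bw_ir^{i-1}\in\mathbb F_q[r],\qquad \operatorname{agr}(w,w')=\frac{|\{r\in\mathbb F_q:P_w(r)=P_{w'}(r)\}|}q .$$
Distinct strings give distinct polynomials of degree less than $b$. Hence, for every $w$,
$$\sum_{w'\ne w}\operatorname{agr}(w,w')^\alpha\le\eta:=2^b(b/q)^\alpha\le b^\alpha2^{-(\lambda\alpha-1)b}. \tag{4}$$
For large $k$ we have $\eta\le1$ and
$$(1+\eta)^\nu-1\le2^\nu\eta\le2^{-(\lambda\alpha-1)b/2}\le2^{-\theta k}. \tag{5}$$

**The checking graph.** A *read* of a block is a string of $b$ bits, interpreted as its value. For a $\kappa$-element set $I\subseteq[L]$, the *test* $I$ consists of one read of each block in $I$. A *round* performs all $\binom L\kappa$ tests in a fixed order, so it contains $\nu$ reads. The graph processes $R$ rounds, or $R\nu b$ bits in total.

A vertex records:

- the current position;
- a *fingerprint* $(r_j,z_j)\in\mathbb F_q^2$ for each block $j$ that occurred in an earlier test;
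- the bits read so far in the current test.

At every position except the last of a test, there is one edge for each bit, and it appends that bit to the record. The last bit of test $I$ completes values $(w_j)_{j\in I}$. Edges with that bit exist only if both checks below succeed:

1. These values satisfy every clause whose variables all lie in the blocks of $I$.
2. We have $P_{w_j}(r_j)=z_j$ for every $j\in I$ that already has a fingerprint.

In that case there are $q^\kappa$ edges, one for each choice of *seeds* $(r'_j)_{j\in I}\in\mathbb F_q^\kappa$. The edge sets the fingerprint of each $j\in I$ to $(r'_j,P_{w_j}(r'_j))$, keeps the other fingerprints, and clears the recorded bits.

Each layer has at most $q^{2L+\kappa}2^{\kappa b}$ outgoing edges. The total number of edges is therefore
$$O(k)\cdot2^{(2\lambda+\kappa(1+\lambda)/L)k}=o(2^{\rho k}), \tag{6}$$
by (3).

**Path counts.** Let $f(y)$ count the paths from the initial vertex to the last layer with label $y\in\{0,1\}^{R\nu b}$. Put $G=q^{R\nu}$.

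Given $y$, a path is specified by one seed for each read. That seed is checked only at the next read of the same block, if there is one. The constraints on different seeds are therefore separate, and
$$\frac{f(y)}G=\mathbf 1\{y\text{ passes all clause checks}\}\prod_{(w,w')}\operatorname{agr}(w,w'). \tag{7}$$
The product runs over all pairs of consecutive reads of the same block. Define $F=\sum_y(f(y)/G)^\alpha$.

If the formula is satisfiable, let every read agree with one satisfying assignment. This gives $f(y)=G$, so
$$F\ge1. \tag{8}$$

Now suppose that the formula is unsatisfiable. Call a read a *change* if its block was read before and its value differs from the preceding read of that block. Every clause is checked in every round. A round that passes its clause checks and contains no change would give a satisfying assignment. Thus every $y$ with $f(y)>0$ has a change in each round.

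Fix a set $\Delta$ of reads, and consider the strings whose set of changes is exactly $\Delta$. Drop the indicator in (7), raise to the power $\alpha$, and sum out the values of the reads from last to first. Each read contributes a factor of at most:

- $2^b$, if it is the first read of its block;
- $\eta$, by (4), if it belongs to $\Delta$;
- $1$ otherwise, because its value is forced.

These strings contribute at most $2^{bL}\eta^{|\Delta|}$ to $F$. Sum over the sets $\Delta$ that meet every round. Since $bL\le2k$ for large $k$, (5) gives
$$F\le2^{bL}\big((1+\eta)^\nu-1\big)^R\le2^{(2-\theta R)k}\le2^{-(2\alpha+4)k}. \tag{9}$$

**The first token.** Set $T=1+R\nu b=O(k)$, and give every existing edge weight $1$. Add a start vertex with two outgoing edges:

- an edge with label $1$ and weight $2^{2k}$, entering the checking graph;
- an edge with label $0$ and weight $G$, entering a chain of $T-1$ edges with label $0$ and weight $1$.

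The weight of a sequence is the sum, over paths with that label, of the product of their edge weights. So $1y$ has weight $2^{2k}f(y)$, and $0^T$ has weight $G$.

**Normalisation.** Let $h(s)$ be the total weight of paths from a vertex $s$ to the last layer, with $h=1$ on that layer. These are integers at most $2^{2k}2^TG=2^{O(k)}$, and one backward pass computes them.

Delete the vertices with $h(s)=0$. Give an edge $s\to s'$ of weight $\omega$ the probability $\omega h(s')/h(s)$. Add a loop with label $0$ and probability $1$ at each final vertex. The result is an HMM, which we start at the start vertex.

The factors $h$ telescope along each path, so the probability of a sequence is proportional to its weight. Consequently,
$$W(1)/W(0)=2^{2\alpha k}F .$$
By (8) and (9), this ratio is at least $2^{4k}$ in the satisfiable case and at most $2^{-4k}$ otherwise.

**Precision and size.** Every positive transition probability is at least $2^{-O(k)}$, and every out-degree is at most $2^{O(k)}$. At each state, round the probabilities down to multiples of $2^{-B}$ and add the deficit to one existing edge. For a suitable $B=O(k)$, each probability changes by a factor in $[1-1/T,1+1/T]$.

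Each sequence probability then changes by a factor in $[1/4,e]$. The ratio $W(1)/W(0)$ changes by a factor of at most $(4e)^\alpha$ in either direction. The stated bounds follow for large $k$.

Finally, (6) lets us add unreachable states with one loop each until $N=2^{\lceil\rho k\rceil}$. Finding $q$ by trial division, listing the edges and normalising take time $2^{\rho k}\operatorname{poly}(k)$. ∎

### A.2 Proof of Theorem 3.1

Decreasing $\delta$ strengthens the claim, so assume $\alpha/2-\delta>1$. Choose a rational $\rho$ with
$$\frac2\alpha<\rho<\frac1{\alpha/2-\delta},$$
and define $\gamma>0$ by $\rho(\alpha/2-\delta)=1-2\gamma$. In particular, $\rho<1-2\gamma$.

Let $\kappa$ be the clause width that SETH supplies for $\gamma$, and apply Lemma 3.2. Its models satisfy $T,B\le c\log N$ for a constant $c=c(\alpha,\delta)$. Constructing the model and running an $O(N^{\alpha/2-\delta})$ algorithm on it take time $2^{(1-2\gamma)k}\operatorname{poly}(k)$.

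For task (i), declare the formula satisfiable when the token is $1$. This answer is correct with probability at least $0.51-2^{-3k}$.

For task (ii), note that $W(0)=p(0)^\alpha$, where $p(0)$ is an entry of the input, and that $Z=W(0)+W(1)$. For large $k$ we have $N\le2^k$. A successful estimate is then at least $2^{2k}W(0)$ in the satisfiable case, and at most $2^{k+1}W(0)$ otherwise. A coarse approximation of $p(0)^\alpha$ separates the two cases.

For either task, stop a run after $1000$ times its expected-time bound. This loses at most $0.001$ in success probability. A majority vote over a constant number of runs now gives a bounded-error algorithm for $\kappa$-SAT with time $O(2^{(1-\gamma)k})$, contradicting SETH. ∎

### A.3 Proof of Lemma 3.3

Let $X$ be a fixed real matrix and put $\Gamma=X^\top X$. Let $S$ be a CountSketch with $M$ columns whose row $i$ has sign $\sigma_i$ in column $c_i$. Then
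$$\|XS\|_F^2=\operatorname{tr}\Gamma+2\sum_{i<j}\Gamma_{ij}\sigma_i\sigma_j\mathbf 1\{c_i=c_j\}.$$
The terms of the sum are centred and uncorrelated. The mean is therefore $\operatorname{tr}\Gamma=\|X\|_F^2$. Since $\Gamma_{ij}^2\le\Gamma_{ii}\Gamma_{jj}$, the variance is
$$\frac4M\sum_{i<j}\Gamma_{ij}^2\le\frac2M\|X\|_F^4. \tag{10}$$

Fix a prefix $u$ of length $t$. For $t\le s\le T$, define
$$E_s=\sum_{y\in\mathcal V^{s-t}}\|\phi(uy)Y_s\|_2^2 .$$
Then $E_T=W(u)$ and $E_t=\widehat W(u)$.

For $s>t$, form a matrix $X$ with rows indexed by $y\in\mathcal V^{s-t-1}$. Row $y$ is the concatenation of the vectors $\phi(uya)Y_s$ over $a\in\mathcal V$. Let $S$ be the vertical stack of the matrices $S_{s,a}$. It is a CountSketch independent of $Y_s$.

By (2), we have $E_s=\|X\|_F^2$ and $E_{s-1}=\|XS\|_F^2$. The mean calculation and (10) give
$$\mathbb E[E_{s-1}\mid Y_s]=E_s,\qquad \mathbb E[E_{s-1}^2\mid Y_s]\le(1+2/M)E_s^2 .$$
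Taking expectations and iterating proves the lemma. ∎

### A.4 Proof of Theorem 3.4

**Accuracy.** Put $\tau=1/(4T)$. Lemma 3.3 gives $\operatorname{Var}\widehat W(u)\le(4T/M)W(u)^2$. By Chebyshev's inequality,
$$\Pr\big[|\widehat W(u)-W(u)|>\tau W(u)\big]\le64T^3/M=1/4 .$$
This also holds when $W(u)=0$, since then $\widehat W(u)=0$ almost surely.

By Hoeffding's inequality, the median violates this accuracy with probability at most $e^{-J/8}$. There are at most $2|\mathcal V|^T$ prefixes. So, with probability at least $1-\varepsilon/2$,
$$(1-\tau)W(u)\le\widetilde W(u)\le(1+\tau)W(u)\quad\text{for all prefixes }u. \tag{11}$$

Fix sketches satisfying (11). Then $\widetilde W(\varnothing)\in[3Z/4,5Z/4]$, and no denominator in the algorithm vanishes. By (1),
$$g(x)\ge\Big(\frac{1-\tau}{1+\tau}\Big)^T\pi(x)\ge(1-2\tau T)\,\pi(x)=\frac{\pi(x)}2 .$$
The acceptance ratio in step 3 is thus at most $8/9$, so the minimum never truncates it.

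A trial returns $x$ with probability exactly $p(x)^\alpha/(3\widetilde W(\varnothing))$. Accepted sequences therefore have law $\pi$, and each trial accepts with probability at least $4/15>1/4$. All trials fail with probability at most $\varepsilon/2$. Adding the probability that (11) fails bounds the total variation error by $\varepsilon$.

**Running time.** We have
$$\sum_a\operatorname{nnz}(A_a^{\otimes d})=\sum_a\operatorname{nnz}(A_a)^d\le N^d .$$
In (2), each nonzero entry of $A_a^{\otimes d}$ causes $M$ updates to $Y_{t-1}$. Step 2 therefore takes $O(JTMN^d)$ operations.

Given $\phi(u)$, the vectors $\phi(ua)$ for all $a\in\mathcal V$ can be computed in $O(N^d)$ operations, and they have at most $N^d$ nonzero entries in total. So each trial also takes $O(JTMN^d)$ operations.

All entries of $\phi(u)$ and $Y_t$ are multiples of $2^{-Bd(T+1)}$ and have absolute value at most $|\mathcal V|^T$. Every number used is consequently a rational with $\operatorname{poly}(T,B,\log N)$ bits. Exact draws from the resulting rational distributions add polynomial expected overhead. Since $d=\alpha/2$, the stated time follows. ∎

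## B Supplementary Bounds

### B.1 Proof of Proposition 3.5

Take a $\kappa$-CNF formula with $m$ clauses. Pad its $k$ variables so that they split into $\alpha$ equal groups, and use the vocabulary $\{0,1,\dots,\alpha\}$.

For an assignment $\sigma$ to group $j$, define a product distribution $p_{j,\sigma}$ on strings of length $m$. Its $i$th token has support $[\alpha]$ if $\sigma$ satisfies clause $i$, and support $[\alpha]\setminus\{j\}$ otherwise. Use any fixed dyadic probabilities with these supports. Let $p_j$ be the uniform mixture of $p_{j,\sigma}$ over $\sigma$.

The supports of $p_{1,\sigma_1},\dots,p_{\alpha,\sigma_\alpha}$ have a common string exactly when each clause is satisfied by some $\sigma_j$. Hence the formula is satisfiable exactly when $\sum_x\prod_jp_j(x)>0$.

For $I\subseteq[\alpha]$, form the mixture that gives weight $2^{-\alpha}$ to each $p_j$ with $j\in I$, and the remaining weight to $0^m$. It is an HMM of size $O(m2^{k/\alpha})$ and precision $O(k)$, after discarding any unused tokens. Its normaliser is
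$$Z_I=(1-|I|2^{-\alpha})^\alpha+2^{-\alpha^2}\sum_x\Big(\sum_{j\in I}p_j(x)\Big)^\alpha .$$
The polarisation identity
$$\alpha!\prod_{j=1}^\alpha p_j(x)=\sum_{I\subseteq[\alpha]}(-1)^{\alpha-|I|}\Big(\sum_{j\in I}p_j(x)\Big)^\alpha$$
shows that the $2^\alpha$ values $Z_I$ decide satisfiability.

We may assume $\delta<1$. After a constant number of repetitions of each call, the supposed algorithm decides $\kappa$-SAT in time $2^{(1-\delta/\alpha)k}\operatorname{poly}(k)$ for every $\kappa$. This contradicts SETH. ∎

### B.2 Proof of Proposition 3.6

**Sensitivity bounds.** Given vectors $z_1,\dots,z_K\in\mathbb R^n$, we first compute positive numbers $s_i$ with
$$|\langle z_i,v\rangle|^\alpha\le s_i\sum_j|\langle z_j,v\rangle|^\alpha\ \text{ for all }v,\qquad \sum_is_i\le(2n)^{\alpha/2}(1+\log_2K). \tag{12}$$

Suppose that $K'$ vectors have not yet been assigned a number, and let $Q$ be the sum of their outer products. Their leverage scores $\ell_i=z_i^\top Q^+z_i$ sum to at most $n$. So at least half have $\ell_i\le2n/K'$. For each of these, the Cauchy–Schwarz and Hölder inequalities give
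$$\langle z_i,v\rangle^2\le\ell_i\,v^\top Qv\le\frac{2n}{K'}\,(K')^{1-2/\alpha}\Big(\sum_j|\langle z_j,v\rangle|^\alpha\Big)^{2/\alpha}.$$
Assign them $s_i=(2n)^{\alpha/2}/K'$ and remove them. There are at most $1+\log_2K$ such rounds, which proves (12).

**The sampler.** Maintain a list of weighted prefixes $(u,\omega)$, starting from $(\varnothing,1)$. At each of $T$ steps:

1. Extend every prefix by every token, keeping its weight, and discard extensions of probability zero.
2. Apply (12) to the vectors $\omega^{1/\alpha}(\mu A_u)^\top$, and put $s=\sum_is_i$.
3. Draw $M$ entries independently with probabilities $s_i/s$, multiplying each drawn weight by $s/(Ms_i)$.

At the end, let $\widehat\gamma(x)$ be $p(x)^\alpha$ times the total weight of $x$ in the list. Put $\widehat Z=\sum_x\widehat\gamma(x)$, which is positive, and output a draw from $\widehat\gamma/\widehat Z$.

**Accuracy.** Resampling preserves expected weights, so $\mathbb E\widehat\gamma(x)=p(x)^\alpha$. Consider the sum $U=\sum\omega W(u)$ over the list. It starts at $Z$, ends at $\widehat Z$, and is unchanged by extension.

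Summing (12) over $v=A_y\mathbf 1$, for all completions $y$, shows that entry $i$ contributes at most $s_iU$. Resampling therefore preserves the conditional mean of $U$ and has conditional variance at most $sU^2/M$. With $s_*=(2n)^{\alpha/2}(1+\log_2(|\mathcal V|M))$, we obtain
$$\operatorname{Var}(\widehat Z/Z)\le(1+s_*/M)^T-1 .$$
This is at most $\varepsilon^2$ for a suitable $M=n^{\alpha/2}\operatorname{poly}(T,\log N,1/\varepsilon)$. The total variation error is then at most
$$\frac12\,\mathbb E\sum_x\Big|\frac{\widehat\gamma(x)}{\widehat Z}-\frac{\widehat\gamma(x)}Z\Big|=\frac12\,\mathbb E\Big|1-\frac{\widehat Z}Z\Big|\le\varepsilon .$$

**Cost.** At each step, the extended vectors have at most $MN$ nonzero entries in total. One round of leverage scores costs $O(MNn+n^3)$ operations. Since $n\le N$ and $\alpha\ge2$, the stated bound follows. ∎
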